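\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ic}{\mathbin{\square}}

\begin{document}

\title{On the infimum convolution and two level concentration\\ inequalities with optimal constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We show that every symmetric product log-concave probability measure satisfies the infimum convolution inequality (IC for short) with constant $\sqrt2$, and that the symmetric exponential distribution satisfies it with no smaller constant. We also prove that Talagrand's two level concentration inequality for the product symmetric exponential distribution, with enlargement $C_1tB_1^n+C_2\sqrt tB_2^n$, holds in all dimensions if and only if $C_1\geq1$ and $C_2\geq4$.
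\end{abstract}

\textbf{Keywords} infimum convolution inequalities, property $(\tau)$, two level concentration, log-concave measures, optimal constants

\section{Introduction}

Property $(\tau)$ was introduced by B. Maurey \cite{Mau}, who used it to give a short proof of Talagrand's two level concentration inequality \cite{Tal} for powers of the measure $d\nu=\frac12e^{-|x|}dx$. R. Lata{\l}a and J.O. Wojtaszczyk \cite{LW} noticed that linear test functions bound every convex cost by a Cram\'er transform. The inequality $\mathrm{IC}(\beta)$ says that this bound is attained up to a dilation by $\beta$ (see Definition \ref{d:ic}). They proved it with constant $48$ for symmetric product log-concave measures, and obtained Talagrand's inequality with $C_1=18$, $C_2=6\sqrt2$. M. Ma{\l}ogrosz \cite{Mal} lowered these constants to $9.619\ldots$ and to $C_1=4$, $C_2=8$, which are the best values we have found stated in the literature. He also showed that $\nu$ satisfies $\mathrm{IC}(2)$ but not $\mathrm{IC}(1)$. Related explicit estimates for $\nu$ are the transport inequalities of \cite{Tal2} and the modified logarithmic Sobolev inequality of \cite{BL}.

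In both \cite{LW} and \cite{Mal} the constant grows about five times when the inequality is transported from $\nu$ to other measures. We ask whether anything has to be lost in this step, that is, whether some symmetric log-concave measure on the line is worse than $\nu$. The answer is no. The measure $\nu$ does not satisfy $\mathrm{IC}(\beta)$ for $\beta<\sqrt2$ (Theorem \ref{t:low}), while every symmetric product log-concave measure satisfies $\mathrm{IC}(\sqrt2)$ (Theorem \ref{t:ic}). The proof does not transport from $\nu$. It uses an auxiliary function built from the exponential tilts of the given measure.

We then find all admissible pairs of constants in Talagrand's inequality. There is no trade-off between them: $C_1=1$ and $C_2=4$ work together, and neither can be lowered however large the other is taken (Theorem \ref{t:two}).

\subsection{Notation}
\begin{itemize}
\item $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$;
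\item $|\cdot|_p$ is the $l_p$ norm on $\R^n$ and $B_p^n$ is its unit ball;
\item $(W\ic f)(x)=\inf_y\{W(x-y)+f(y)\}$;
\item $\Lambda_\mu(t)=\ln\int e^{\langle t,x\rangle}d\mu(x)$ and $\Lambda^*_\mu(x)=\sup_t\{\langle t,x\rangle-\Lambda_\mu(t)\}$, with the index dropped when $\mu$ is fixed;
\item $\overline\mu$ is the convolution of $\mu$ with its reflection;
\item $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function;
\item $\ell(c)=c\coth c-1$ is the mean of the probability density proportional to $e^x$ on $[-c;c]$.
\end{itemize}

\section{Preliminaries}

\subsection{Property $(\tau)$ and IC}

\begin{defi}\label{d:ic}
A pair $(\mu,W)$, where $\mu$ is a probability measure on $\R^n$ and $W\colon\R^n\to[0;\infty]$, has property $(\tau)$ if $\int e^{W\ic f}d\mu\int e^{-f}d\mu\leq1$ for all bounded measurable $f$. The measure $\mu$ satisfies $\mathrm{IC}(\beta)$ if this holds for $W=\Lambda^*_{\overline\mu}(\cdot/\beta)$.
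\end{defi}

This is the normalization of \cite{Mal}. For symmetric $\mu$ the cost is $2\Lambda_\mu^*(\cdot/(2\beta))$, whereas \cite{LW} uses $\Lambda_\mu^*(\cdot/\beta)$. A product of measures satisfying $\mathrm{IC}(\beta)$ satisfies $\mathrm{IC}(\beta)$, see \cite{Mau,Mal}.

\subsection{Tilts of log-concave measures}

We call a symmetric log-concave probability measure $\mu$ on $\R$ \emph{regular} if it has a smooth positive density $p$ and $\Lambda$ is finite everywhere. Let $d\mu_t=e^{tx-\Lambda(t)}d\mu$, and let $\E_t,\Var_t$ refer to a variable $X$ with law $\mu_t$. Thus $\E_tX=\Lambda'(t)$ and $\Var_tX=\Lambda''(t)$. Put
\[
r_t(x)=\E_t(X-x\mid X>x),\qquad v_t(x)=\Var_t(X\mid X>x).
\]
By symmetry $\E_t(X\mid X<x)=x-r_{-t}(-x)$ and $\Var_t(X\mid X<x)=v_{-t}(-x)$.

The next Proposition collects the facts about tilts that we need. Part 3 is Gr\"unbaum's inequality \cite{Gru}.

\begin{prop}\label{p:tilt}
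For a regular measure the following hold.
\begin{enumerate}
\item $\partial_tr_t=v_t\leq r_t^2$, and both $r_t$ and $v_t$ are nonincreasing in $x$.
\item $\Lambda'(t)-\E_t(X\mid X<x)\leq2r_t(x)$.
\item Both half-lines with endpoint $\Lambda'(t)$ have $\mu_t$-measure at least $1/e$.
\item $|\Lambda'''|\leq2(\Lambda'')^{3/2}$.
\item $\Lambda''+(\Lambda')^2$ is nondecreasing on $[0;\infty)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $F$ be the distribution function of $\mu_t$ and $Q=1-F$. Both are log-concave. Hence $r_t(x)=\int_0^\infty Q(x+u)/Q(x)\,du$ is nonincreasing, and
\[
v_t(x)+r_t(x)^2=2\int_0^\infty r_t(x+u)\frac{Q(x+u)}{Q(x)}du\leq2r_t(x)^2.
\]
Differentiation gives $\partial_tr_t=v_t$ and $\partial_xv_t=(v_t-r_t^2)F'/Q$, which proves Part 1.

Fix $x$ and write $r=r_t(x)$, $s=r_{-t}(-x)$, $q=Q(x)$. The tangent to $\ln F$ at $x$ shows that $F'(x)/F(x)\leq1/s$, and then that $F(x+u)\leq(1-q)e^{u/s}$ for $u\geq0$. Therefore
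\[
qr\geq\int_0^\infty\big(1-(1-q)e^{u/s}\big)_+du=s\big(-\ln(1-q)-q\big)\geq\frac{sq^2}{2-q}.
\]
Thus $q(r+s)\leq2r$, which is Part 2. At the mean $qr=(1-q)s$, so $-\ln(1-q)\leq1$. Reflection completes Part 3.

Part 4 is the bound $|\E Y^3|\leq2(\E Y^2)^{3/2}$ for centered log-concave variables, proved in \cite{BE}. Finally $\Lambda''+(\Lambda')^2=\E_tX^2$ has derivative $\operatorname{Cov}_t(X^2,X\tanh tX)$. For $t\geq0$ this is nonnegative, since both functions increase with $|X|$.
\end{proof}

\begin{prop}\label{p:mix}
Let $k(u)=u-\frac25u^2$ for $0\leq u\leq\frac54$ and $k(u)=\frac58$ for $u\geq\frac54$. If a probability density is even, nonincreasing on $[0;\infty)$ and has finite $\Lambda$, then $\Lambda''(1)\geq k(\Lambda'(1))$.
\end{prop}

\begin{proof}
The density proportional to $e^x$ on $[-c;c]$ has mean $\ell=\ell(c)$ and variance $1-c^2/\sinh^2c=c^2-2\ell-\ell^2$, both increasing in $c$. With $w=2c$,
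\[
20\Big(c^2-3\ell-\frac35\ell^2\Big)\sinh^2c=(w^2+24)\cosh w-9w\sinh w-4w^2-24=\sum_{j=8,10,\ldots}\frac{(j-4)(j-6)}{j!}w^j.
\]
So the variance is at least $\ell-\frac25\ell^2$, and by monotonicity at least $k(\ell)$. The tilt of the given density is a mixture of such densities. It remains to apply Jensen's inequality to the convex function $k(u)+u^2$.
\end{proof}

\section{Results}

\subsection{IC for the exponential distribution}

We begin with the lower bound, which follows from Maurey's linearization of property $(\tau)$.

\begin{theo}\label{t:low}
The measure $\nu$ does not satisfy $\mathrm{IC}(\beta)$ for any $\beta<\sqrt2$.
\end{theo}

\begin{proof}
Smooth truncations of $\sinh(cx)$ with $c\uparrow\frac12$ give the well known bound
\begin{equation}\label{e:gap}
\sup\Big\{\Var_\nu f\Big/\int(f')^2d\nu:\ f'\in C_c^\infty(\R),\ f'\not\equiv0\Big\}\geq4.
\end{equation}
Since $\Lambda_\nu(t)=-\ln(1-t^2)$, the convex cost in $\mathrm{IC}(\beta)$ is $W(x)=x^2/(8\beta^2)+o(x^2)$ near $0$. For $f$ as in \eqref{e:gap} we get $W\ic(\varepsilon f)=\varepsilon f-2\beta^2\varepsilon^2(f')^2+o(\varepsilon^2)$ uniformly. The terms of order $\varepsilon^2$ in property $(\tau)$ yield $\Var_\nu f\leq2\beta^2\int(f')^2d\nu$, so $\beta^2\geq2$.
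\end{proof}

\subsection{IC for log-concave distributions}

\begin{theo}\label{t:ic}
Every symmetric product log-concave probability measure on $\R^n$ satisfies $\mathrm{IC}(\sqrt2)$.
\end{theo}

The proof rests on five lemmas, in which $\mu$ is a regular measure on $\R$. The first reduces the theorem to a statement about conditional means. Like the argument of \cite{Mau}, it starts from a monotone coupling.

\begin{lem}\label{l:cal}
Let $\Pi\colon\R\to[0;\infty)$ be even and of class $C^1$. Suppose that for $t,h\geq0$ and $d\in\R$ the equation
\begin{equation}\label{e:stat}
\E_t(X\mid X>d+h)+\E_t(X\mid X<d-h)=2\Lambda'(t)+2\Pi'(t)
\end{equation}
implies
\begin{equation}\label{e:goal}
\Lambda^*(d/\sqrt2)\leq td-\Lambda(t)-\Pi(t).
\end{equation}
Then $\mu$ satisfies $\mathrm{IC}(\sqrt2)$.
\end{lem}

\begin{proof}
The substitution $(t,d)\mapsto(-t,-d)$ extends the implication to $t<0$. Let $f$ be bounded, $W=2\Lambda^*(\cdot/(2\sqrt2))$, $Z_1=\int e^{W\ic f}d\mu$ and $Z_2=\int e^{-f}d\mu$. Let $x(u)$ and $y(u)$ be the quantile functions of $e^{W\ic f}\mu/Z_1$ and $e^{-f}\mu/Z_2$. They are locally Lipschitz on $(0;1)$. Put $d=(x-y)/2$ and $h=(x+y)/2$. Almost everywhere
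\begin{equation}\label{e:jac}
p(x)p(y)x'y'=Z_1Z_2e^{f(y)-(W\ic f)(x)}\geq Z_1Z_2e^{-2\Lambda^*(d/\sqrt2)}.
\end{equation}
Let $h(u_0)=0$, and for $u\geq u_0$ define
\[
S_t(u)=e^{-\Pi(t)}\sqrt{\mu_t(X>x(u))\,\mu_t(X<-y(u))},\qquad S(u)=\max_{t\in\R}S_t(u).
\]
The maximum exists because $S_t(u)\to0$ as $|t|\to\infty$. The condition $\partial_t\ln S_t=0$ at a maximizer is exactly \eqref{e:stat}. The function $S$ is nonnegative and nonincreasing. Moreover $S(u_0)\leq\frac12$, since at $u_0$ the two probabilities add up to $1$.

Take a point $u>u_0$ where $S,x,y$ are differentiable, and a maximizer $t$ at this point. There $S_t$ touches $S$ from below, so $S'=S_t'$. The inequality between the arithmetic and geometric means, followed by \eqref{e:goal} and \eqref{e:jac}, gives for almost every such $u$
\[
-S'(u)\geq e^{td-\Lambda(t)-\Pi(t)}\sqrt{p(x)p(y)x'y'}\geq\sqrt{Z_1Z_2}.
\]
Hence $(1-u_0)\sqrt{Z_1Z_2}\leq\frac12$. The curve $(-x(1-u),-y(1-u))$ also satisfies \eqref{e:jac}, so $u_0\sqrt{Z_1Z_2}\leq\frac12$. Adding the two bounds we get $Z_1Z_2\leq1$.
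\end{proof}

We will apply the lemma with
\[
\Pi(t)=\frac12\int_0^{|t|}\Delta(s)ds,\qquad\Delta(t)=r_t(\Lambda'(t))-r_{-t}(\Lambda'(t)).
\]
The function $\Delta$ is continuous and nonnegative on $[0;\infty)$, with $\Delta(0)=0$, so $\Pi$ has the required form. Replacing $X$ by $tX$ reduces each statement about $t>0$ to $t=1$. For $t=1$ we abbreviate
\[
a=\Lambda'(1),\quad\sigma^2=\Lambda''(1),\quad\Delta=\Delta(1),\quad\rho_+=r_1(a),\quad\rho_-=r_{-1}(-a).
\]
We have $\mu_1(X>a)\rho_+=\mu_1(X<a)\rho_-$. Conditioning on the sign of $X-a$ and using Parts 1 and 3 of Proposition \ref{p:tilt}, we obtain
\begin{equation}\label{e:split}
\frac1{e-1}\leq\frac{\rho_-}{\rho_+}\leq e-1,\qquad\sigma^2\geq\rho_+\rho_-+\frac{v_1(a)+v_{-1}(a)}e.
\end{equation}
Part 1 also gives $\partial_t(1/r_t)\geq-1$. Therefore
\begin{equation}\label{e:rho}
\Delta\leq\frac{2\rho_+^2}{1+2\rho_+},\qquad\text{that is,}\qquad2\rho_+\geq\Delta+\sqrt{\Delta^2+2\Delta}.
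\end{equation}

\begin{lem}\label{l:delta}
For $t>0$ one has $\Delta(t)\leq\Lambda'(t)\wedge t\Lambda''(t)$.
\end{lem}

\begin{proof}
We have to show that $\Delta\leq a\wedge\sigma^2$. Apply Proposition \ref{p:mix} to the difference of two independent variables with law $\mu(\,\cdot\mid X>x)$. This gives
\begin{equation}\label{e:sym}
v_1(x)+v_{-1}(x)\geq k\big(r_1(x)-r_{-1}(x)\big).
\end{equation}

\textbf{Step 1.} ($\Delta\leq a$) Put $E_\pm=r_{\pm1}(0)$ and
\[
E=E_++E_-,\quad\delta=E_+-E_-,\quad G=2E_+E_--\delta,\quad q=\mu_1(X>0),\quad q_0=E_+/E.
\]
Then $\Delta=\int_{-1}^1v_s(a)ds\leq\int_{-1}^1v_s(0)ds=\delta$. With $r_s,v_s$ evaluated at $0$,
\[
\ln\frac q{1-q}-\ln\frac{q_0}{1-q_0}=\int_{-1}^1r_s\Big(1-\frac{v_s}{r_s^2}\Big)ds,\qquad\int_{-1}^1\Big(1-\frac{v_s}{r_s^2}\Big)ds=\frac G{E_+E_-}.
\]
So $G\geq0$ and the first integral lies in $[0;G/E_-]$. Since $q_0\geq\frac12$, it follows that $0\leq q-q_0\leq q_0(1-q_0)G/E_-$. For $\zeta=(q-q_0)E$ we get
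\[
0\leq\zeta\leq q_0G,\qquad a=qE_+-(1-q)E_-=\delta+\zeta\geq\Delta.
\]

\textbf{Step 2.} ($\sigma^2\geq\delta\wedge\frac25$) Suppose the contrary. Proposition \ref{p:mix} gives
\begin{equation}\label{e:range}
\delta+\zeta=a<\tfrac12,\qquad\zeta\leq a-\sigma^2\leq\tfrac25a^2\leq\tfrac1{10}.
\end{equation}
By \eqref{e:sym} the two nonnegative numbers $E_\pm^2-v_{\pm1}(0)$ have sum at most $G+\frac75\delta^2$. Conditioning on the sign of $X$ yields
\begin{align}
\sigma^2&\geq qE_+^2+(1-q)E_-^2+q(1-q)E^2-q\big(G+\tfrac75\delta^2\big)\notag\\
&=\delta+(1-q)G+\big(1-\tfrac75q\big)\delta^2-\zeta^2.\label{e:var}
\end{align}
Since $E^2=\delta^2+2\delta+2G$, we have $2q_0-1=\delta/E\leq\sqrt{1/5}$, so $q_0\leq0.725$. Let $\theta=2q-1=(\delta+2\zeta)/E$. The Cauchy--Schwarz inequality, $\zeta\leq q_0G$ and \eqref{e:range} give
\[
\theta^2\leq\frac\delta{2+\delta}+1.45\zeta\leq\frac16+0.145<0.56^2.
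\]
Thus $(1-q)G\geq0.22\zeta/0.725\geq0.3\zeta$. From $(7\theta-3)^2\geq0$ we also get $1-\frac75q\geq\frac3{20}-\frac{49}{60}\theta^2$. Substituting these bounds into \eqref{e:var},
\[
\sigma^2\geq\delta+\zeta\big(0.3-\zeta-1.2\delta^2\big)+\delta^2\frac{9-20\delta}{30(2+\delta)}.
\]
The middle term is nonnegative by \eqref{e:range}. If $\delta\leq0.45$, then $\sigma^2\geq\delta$. If $0.45\leq\delta\leq0.5$, then $\sigma^2\geq0.44$. Both contradict the assumption.

\textbf{Step 3.} It remains to show that $\sigma^2\geq\Delta$ when $\Delta>\frac25$. By \eqref{e:split}, \eqref{e:rho} and \eqref{e:sym},
\[
\frac{\sigma^2}\Delta\geq\frac{1+\Delta+\sqrt{\Delta^2+2\Delta}}{2(e-1)}+\frac{1-\frac25\Delta}e.
\]
The right side increases with $\Delta$, and at $\Delta=\frac25$ it exceeds $0.692+0.309>1$.
\end{proof}

\begin{lem}\label{l:pi}
One has $\Pi(1)\leq a/4$ and $\Pi(1)\leq\Lambda^*(a)-\Lambda^*(a/\sqrt2)$.
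\end{lem}

\begin{proof}
Write $b=\Lambda'(t)$, so that $t=(\Lambda^*)'(b)$. For any Lipschitz $\lambda\colon[0;a]\to[0;1]$, Lemma \ref{l:delta} and integration by parts give
\[
2\Pi(1)\leq\int_0^1\big(\lambda(b)b+(1-\lambda(b))tb'\big)dt=a\lambda(a)+\int_0^a(\Lambda^*)'(b)\big(1-2\lambda(b)-b\lambda'(b)\big)db.
\]
The choice $\lambda=\frac12$ proves the first claim. For the second take $\lambda(b)=\frac12\min\{1,a^2/b^2-1\}$. Then $\lambda(a)=0$, and the last bracket equals $0$ for $b<a/\sqrt2$ and $2$ for $b>a/\sqrt2$.
\end{proof}

Next we locate the solutions of \eqref{e:stat}.

\begin{lem}\label{l:loc}
If \eqref{e:stat} holds with $t=1$ and $h\geq0$, then
\[
a\leq d\leq a+\Delta+\rho_-\qquad\text{and}\qquad d+\min\{\ell(d),a/2\}\leq2a+\Delta.
\]
\end{lem}

\begin{proof}
Let $m_+(x)=\E_1(X\mid X>x)$ and $m_-(x)=\E_1(X\mid X<x)$. These functions are strictly increasing, and $1$-Lipschitz by Proposition \ref{p:tilt}. The equation reads $m_+(d+h)+m_-(d-h)=2a+\Delta$. Since
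\[
m_+(a+h)+m_-(a-h)-2a=r_1(a+h)-r_{-1}(h-a)\leq\int_{-1}^1v_s(a+h)ds\leq\Delta,
\]
we have $d\geq a$. Put $x=h+d$, $y=h-d$ and
\[
\kappa=m_+(x)-d=h+r_1(x),\qquad D=2a+\Delta-d=\kappa+m_-(-y).
\]
First, $D\geq h+m_-(d-h)\geq m_-(d)\geq a-\rho_-$, which is the upper bound for $d$. Second, by Part 2 of Proposition \ref{p:tilt},
\[
D\geq\kappa+m_-(x)-2h\geq\kappa+a-2r_1(x)-2h=a-\kappa.
\]
Hence the last claim will follow from $D\geq\ell(d)\wedge\kappa$.

Write $p(s)=\int_{|s|}^\infty|p'(c)|dc$. Then $m_-(-y)$ is an average over $c$ of the means $b(c)$ of the densities proportional to $e^s$ on the nonempty intervals $[-c;c\wedge(-y)]$. Note that $x\geq|y|$. We bound the average of $\kappa+b(c)$ on three ranges of $c$.
\begin{itemize}
\item If $c\leq-y$, then $b(c)=\ell(c)\geq0$, so $\kappa+b(c)\geq\kappa$.
\item If $|y|<c\leq x$, then $b(c)\geq b(x)=\ell(d)-h$, so $\kappa+b(c)\geq\ell(d)$.
\item If $c>x$, then $b(c)\geq\ell(d)-(c+y)/2$, and the weight of $c$ is $(e^{-y}-e^{-c})|p'(c)|$. On the other hand, $m_+(x)$ is at least the average of $(x+c)/2$ with weight $(e^c-e^x)|p'(c)|$. The ratio of the second weight to the first is $e^{c+y}(e^c-e^x)/(e^c-e^y)$, which increases with $c$. So the second weight gives $c$ the larger mean. The average of $\kappa+b(c)$ on this range is therefore at least $\ell(d)+(x-y)/2-d=\ell(d)$.\qedhere
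\end{itemize}
\end{proof}

Let $\Gamma(z)=\Lambda^*(a+z)-(a+z)+\Lambda(1)$. This is the Cram\'er transform of the law of $X-a$ under $\mu_1$. Put $c_1=\sqrt2-1$ and $c_2=\sqrt2-\frac54$.

\begin{lem}\label{l:up}
If $d\geq\sqrt2a$ satisfies the inequalities of Lemma \ref{l:loc} and $z=d/\sqrt2-a$, then $\Gamma(z)\leq c_1z+c_2a$.
\end{lem}

\begin{proof}
We have $\Gamma(0)=\Gamma'(0)=0$, and $\Gamma''(u)=1/\Lambda''(s)$ when $\Lambda'(s)=a+u$.

\textbf{Case 1.} ($\ell(d)\leq a/2$) Put $r=d/a$, $\delta=\ell(d)/a\leq\frac12$ and $\xi=1-\frac25a$. As $\Delta\leq a$, we have $\sqrt2\leq r\leq3-\delta$. From $\ell(d)\geq d-1$ we get $a<2$. Lambert's continued fraction gives $\ell(d)\geq d^2/(3+d^2/5)$, whence
\[
2a^2\leq d^2\leq\frac{3\delta a}{1-a/10}.
\]
This implies successively
\[
a\leq\frac56,\qquad1-\xi\leq\frac{1.31\delta}{r^2},\qquad\theta:=\frac{z(2a+z)}{a\xi}\leq\frac{1.5\delta/(1-a/10)-a}{1-0.4a}\leq\frac32\delta.
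\]
By Part 5 of Proposition \ref{p:tilt} and Proposition \ref{p:mix}, for $0\leq u\leq1$ we have $1/\Gamma''(uz)\geq\sigma^2-uz(2a+uz)\geq a\xi(1-\theta u)$. Therefore
\[
\Gamma(z)\leq\frac{z^2}{a\xi}\int_0^1\frac{1-u}{1-\theta u}du=\frac{z^2}{2a\xi}\Big(1+\frac\theta3+\frac{\theta^2}6+\ldots\Big)\leq\frac{z^2}{2a\xi}\Big(1+\frac\theta3+\frac{\theta^2}3\Big).
\]
The series has positive coefficients, so the last step need only be checked at $\theta=\frac34$, where it reads $\frac89(3-\ln4)\leq\frac{23}{16}$.

With $\omega=\frac12\delta+\frac34\delta^2$, it now suffices to show that $(r-\sqrt2)^2(1+\omega)\leq\xi((4-2\sqrt2)r-1)$. Since $1.31((4-2\sqrt2)r-1)\leq0.45r^2$ for all $r$, this follows from
\[
(r-\sqrt2)^2\omega+0.45\delta\leq(r-1)(3-r).
\]
The left side is convex in $r$ and the right side is concave, so we check the endpoints. The case $r=\sqrt2$ is clear. For $r=3-\delta$ the inequality holds because
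\[
(3-\sqrt2-\delta)^2\big(\tfrac12+\tfrac34\delta\big)+\delta\leq1.258+1.301\delta-1.5\delta^2<1.55.
\]

\textbf{Case 2.} ($\ell(d)>a/2$) Now $d\leq a+\Delta+\min\{a/2,\rho_-\}$. For $u,w\geq0$ put
\[
Z=Z(u,w)=\frac u{\sqrt2}+\Big(\frac3{2\sqrt2}-1\Big)w,
\]
and call the pair $(u,w)$ \emph{good} if $\Gamma(Z)\leq c_1Z+c_2w$. Good pairs form a convex set. If $u\geq\Delta$ and $N\geq2\rho_-$, then $z\leq Z(u,a\wedge N)$. By convexity of $\Gamma$ it is thus enough to find such $u,N$ for which $(u,a\wedge N)$ is good. Note that a pair with $u\leq w$ is good as soon as $\Gamma(Z)\leq0.628Z$.

\textbf{Case 2a.} ($\Delta\leq\frac25$) Part 4 of Proposition \ref{p:tilt} gives $\Gamma''(s)\leq(\sigma-s)^{-2}$ for $0\leq s<\sigma$. Hence for $y=Z/\sigma<1$
\[
\Gamma(Z)\leq B(y):=-y-\ln(1-y).
\]
Let $w_0=a\wedge\frac25$, $u=w_0\wedge\sigma^2$ and $N=2.7\sigma$. Then $u\geq\Delta$ by Lemma \ref{l:delta}, $u\geq0.84w_0$ by Proposition \ref{p:mix}, and $N\geq2\rho_-$ by \eqref{e:split}.

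For the pair $(u,w_0)$ we have $Z\leq0.78u$ and $y\leq\frac12$. So $\Gamma(Z)\leq4B(\frac12)y^2\leq0.78^2Z$, and the pair is good. This settles $a\leq\frac25$, since then $a\wedge N=w_0$.

If $a>\frac25$, then $\sigma^2\geq0.336$, so $\sigma\geq0.57$. For the pair $(u,N)$ we have $y\leq0.62$ and
\[
\Gamma(Z)\leq\frac{B(0.62)}{0.62}y\leq0.57y\leq\sigma y\leq\sigma(c_1y+2.7c_2).
\]
So this pair is good too, and $a\wedge N$ lies between $w_0$ and $N$.

\textbf{Case 2b.} ($\Delta>\frac25$) By \eqref{e:rho}, $\rho_+>0.689$ and $\Delta/\rho_+^2\leq0.841$. Conditioning on the sign of $X-a$ shows that $\Gamma$ is at most the Cram\'er transform of the centered law on $\{-\rho_-,\rho_+\}$. The second derivative of the latter at $s$ is $1/((\rho_-+s)(\rho_+-s))$. So for $y=Z/\rho_+\leq1$, by \eqref{e:split},
\[
\Gamma(Z)\leq y^2\int_0^1\frac{(1-s)ds}{(\frac1{e-1}+ys)(1-ys)}\leq y^2(0.86+0.14y).
\]
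Here we used that the integral is convex in $y$, equals $(e-1)/2$ at $y=0$ and equals $1$ at $y=1$.

Let $u=\Delta$ and $N=3.5\rho_+\geq2\rho_-$. For the pair $(\Delta,\Delta)$ we have $Z\leq0.768\Delta$ and $y\leq0.768$, so
\[
\Gamma(Z)\leq0.968\cdot0.768\cdot0.841\,Z<0.628Z.
\]
For the pair $(\Delta,N)$, \eqref{e:rho} gives $y\leq\sqrt2\rho_+/(1+2\rho_+)+0.2124\leq0.92\wedge\rho_+$, so
\[
\Gamma(Z)\leq y^2\leq\rho_+y\leq\rho_+(c_1y+3.5c_2).
\]
Both pairs are good, and $a\wedge N$ lies between $\Delta$ and $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ic}]
By tensorization we may assume that $n=1$. Let $\mu$ first be regular. We verify the assumption of Lemma \ref{l:cal}. For $t=0$ equation \eqref{e:stat} forces $d=0$, and \eqref{e:goal} is trivial. Otherwise we rescale to $t=1$, and \eqref{e:goal} becomes
\[
\Gamma(z)+\Pi(1)\leq c_1(a+z),\qquad z=d/\sqrt2-a.
\]
By Lemma \ref{l:loc} we have $d\geq a$. For $d=a$ the inequality is the second part of Lemma \ref{l:pi}. It persists for $a\leq d\leq\sqrt2a$, because $\Gamma$ decreases on $(-\infty;0]$. For $d\geq\sqrt2a$ it follows from Lemma \ref{l:up} and $\Pi(1)\leq a/4=(c_1-c_2)a$.

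A general $\mu$ is either $\delta_0$, for which the claim is trivial, or has a log-concave density \cite{Bor}. Condition it on $[-j;j]$ and convolve with the centered Gaussian law of variance $1/j$. The resulting regular measures converge to $\mu$ in total variation, and their Laplace transforms are at most $e^{\Lambda_j}$, where $\Lambda_j(t)=\Lambda_\mu(t)+t^2/(2j)$. So they have property $(\tau)$ with the costs $W_j=2\Lambda_j^*(\cdot/(2\sqrt2))$, which increase to the required cost $W$.

For bounded $f$, truncating a cost at $C=\sup f-\inf f$ does not change its infimum convolution with $f$. As $\mu$ has no atoms, $W\wedge C$ is continuous. All $W_j\wedge C$ equal $C$ outside a fixed compact set, so they converge uniformly to $W\wedge C$ by Dini's theorem. Hence property $(\tau)$ passes to the limit.
\end{proof}

\subsection{Talagrand's two level concentration inequality}

\begin{theo}\label{t:two}
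Let $C_1,C_2\geq0$. The implication
\[
\nu^n(A)=\nu(-\infty;x]\ \Longrightarrow\ \nu^n\big(A+C_1tB_1^n+C_2\sqrt tB_2^n\big)\geq\nu(-\infty;x+t]
\]
holds for all $n\geq1$, Borel sets $A\subset\R^n$, $x\in\R$ and $t\geq0$ if and only if $C_1\geq1$ and $C_2\geq4$.
\end{theo}

In \cite{LW,Mal} a factor $2$ in $t$ is lost on the way from property $(\tau)$ to this inequality. We use instead a functional inequality modelled on Bobkov's form of Gaussian isoperimetry \cite{Bob}. Inequalities of this type for $\nu^n$, with the Euclidean gradient alone and other constants, are due to Bobkov and Houdr\'e \cite{BH}. We follow the tensorization scheme of these two papers, adding an $l_\infty$ term.

For $L>0$ let $J_L\colon[0;1]\to[0;\infty)$ vanish at $0$ and have as derivative $-\Phi^{-1}$ truncated to $[-L;L]$. It is concave and symmetric about $\frac12$. The function $I=\varphi\circ\Phi^{-1}$ satisfies $I'=-\Phi^{-1}$ and $II''=-1$, so
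\begin{equation}\label{e:J}
I-\epsilon(L)\leq J_L\leq I,\qquad J_L|J_L''|\leq1\ \text{ a.e.},
\end{equation}
where $\epsilon(L)=\int_L^\infty(s-L)\varphi(s)ds\leq\varphi(L)(1\wedge L^{-2})$. We need three lemmas.

\begin{lem}\label{l:bob}
Let $R\geq0$ and $J=J_{R+4/5}$. For $b\in\R$ and $\xi\in\R^n$ put
\[
N(b,\xi)=\max_{0\leq s\leq1}\big\{sb+2\sqrt{1-s^2}\,|\xi|_2+R(1-s)|\xi|_\infty\big\}.
\]
Then every Lipschitz $f\colon\R^n\to[0;1]$ satisfies $J(\int fd\nu^n)\leq\int N(J(f),\nabla f)d\nu^n$.
\end{lem}

\begin{proof}
Let $n=1$, $v_0=f(0)$, and let $T$ be the tangent to $J$ at $v_0$. Define Lipschitz functions $u,s,G$ of $v\in[0;1]$, with $0\leq u\leq1$, by
\[
2u(1+u)=|J'(v)-J'(v_0)|\wedge4,\qquad s=\frac{1-u^2}{1+u^2},\qquad G=T-sJ.
\]
Then $G(v_0)=0$ and $G'=(1-s)J'(v_0)+s(J'(v_0)-J')-s'J$. Using $|J'|\leq R+\frac45$ and $J|J''|\leq1$,
\[
|G'|\leq R(1-s)+\sqrt{1-s^2}\,\Big[\frac45u+(1+u)(1-u^2)+\frac1{(1+u^2)(1+2u)}\Big].
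\]
The bracket is at most $2$. Indeed, after clearing the denominator this amounts to
\[
(1-4u)^2+u^3(10u^2+15u-3)\geq0.
\]
For $u\geq\frac15$ both terms are nonnegative, and for $u\leq\frac15$ we have $(1-4u)^2\geq\frac1{25}\geq3u^3$.

Since $G\circ f$ vanishes at $0$, Fubini's theorem gives $\int G(f)d\nu\leq\int|(G\circ f)'|d\nu$. Hence
\[
J\Big(\int fd\nu\Big)\leq\int T(f)d\nu\leq\int\big(s(f)J(f)+|(G\circ f)'|\big)d\nu\leq\int N(J(f),f')d\nu.
\]

For the induction step note that $N$ is convex, and nondecreasing in $b$. For $\xi=(\xi',\xi_n)$ we also have $N(N(b,\xi_n),\xi')\leq N(b,\xi)$. This follows from the Cauchy--Schwarz inequality and the identities
\[
s^2(1-\tilde s^2)+(1-s^2)=1-(s\tilde s)^2,\qquad s(1-\tilde s)+(1-s)=1-s\tilde s.
\]
Let $g=\int fd\nu(x_n)$. The inductive hypothesis, the case $n=1$ and Jensen's inequality give
\[
J\Big(\int fd\nu^n\Big)\leq\int N(J(g),\nabla g)d\nu^{n-1}\leq\int N\big(N(J(f),\partial_nf),\nabla'f\big)d\nu^n\leq\int N(J(f),\nabla f)d\nu^n.\qedhere
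\]
\end{proof}

Call a pair of functions $(w,R)$ on $[0;T]$ \emph{admissible} if $R\geq0$ is continuous, $w$ is of class $C^1$ with values in $[0;1]$, and $w'(s)\leq J_{R(s)+4/5}(w(s))$.

\begin{lem}\label{l:flow}
If $(w,R)$ is admissible and $\nu^n(A)\geq w(0)$, then $\nu^n\big(A+2TB_2^n+(\int_0^TR)B_1^n\big)\geq w(T)$.
\end{lem}

\begin{proof}
Let $A$ be compact and nonempty, and let $K=2B_2^n+R_0B_1^n$ with $R_0\geq0$. Put $f=(1-\operatorname{dist}_K(\cdot,A)/\varepsilon)_+$, with the distance taken in the norm whose unit ball is $K$. Then $2|\nabla f|_2+R_0|\nabla f|_\infty\leq1/\varepsilon$, and $J(f)$ and $\nabla f$ vanish a.e.\ outside $(A+\varepsilon K)\setminus A$. Lemma \ref{l:bob} gives
\[
\liminf_{\varepsilon\downarrow0}\frac{\nu^n(A+\varepsilon K)-\nu^n(A)}\varepsilon\geq J_{R_0+4/5}(\nu^n(A)).
\]
Apply this to the sets $A_s=A+2sB_2^n+(\int_0^sR)B_1^n$, with $R_0=(R(s)-\eta)_+$ and $\eta\downarrow0$. The nondecreasing function $v(s)=\nu^n(A_s)$ then satisfies $v'\geq J_{R+4/5}(v)$ a.e. By Gronwall's lemma $w(T)-v(T)\leq e^{CT}(w(0)-v(0))_+$, where $C=\max R+\frac45$. Approximating a general $A$ from inside by compact sets finishes the proof.
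\end{proof}

\begin{lem}\label{l:path}
For every $T>0$ there is an admissible pair on $[0;T]$ with
\[
w(0)=\tfrac12,\qquad1-w(T)\leq\tfrac12e^{-T^2/2},\qquad\int_0^TR\leq T^2/2.
\]
\end{lem}

\begin{proof}
For a continuous function $L(s)\geq\max\{s,\frac45\}$ put
\[
R=L-\tfrac45,\qquad\eta(s)=\frac{\epsilon(L(s))}{\varphi(s)}\leq1,\qquad y(s)=s-\int_0^s\eta,\qquad w=\Phi(y).
\]
Since $0\leq y(s)\leq s$, we have $w'=\varphi(y)(1-\eta)\leq\varphi(y)-\epsilon(L)$. The pair is admissible by \eqref{e:J}, and it remains to choose $L$.

\textbf{Case 1.} ($T\leq\frac72$) Take $L(s)=s+\frac45$, so that $\int_0^TR=T^2/2$. Then
\[
\eta(s)=\int_{4/5}^\infty\big(u-\tfrac45\big)e^{-su-u^2/2}du\leq\eta(0)e^{-4s/5},\qquad\eta(0)=0.301\ldots
\]
Hence $y(T)\geq\tilde y(T):=\max\{\frac23T,T-\frac25\}$. As $(\ln\Phi)''\geq-1$, the function $2e^{T^2/2}\Phi(-\tilde y(T))$ is log-convex on $[0;\frac65]$ and on $[\frac65;\frac72]$. Its values at $0$, $\frac65$, $\frac72$ are $1$, $0.87\ldots$, $0.88\ldots$, so it does not exceed $1$.

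\textbf{Case 2.} ($T\geq\frac72$) Take $L(s)=\sqrt{s^2+\kappa^2}$ with $\kappa^3=\frac{24}{25}T$. By the Cauchy--Schwarz inequality
\[
\int_0^T(L(s)-s)ds\leq\Big(T\int_0^\infty(L(s)-s)^2ds\Big)^{1/2}=\Big(\frac23T\kappa^3\Big)^{1/2}=\frac45T,
\]
so $\int_0^TR\leq T^2/2$. Moreover
\[
\int_0^T\eta\leq\int_0^\infty\frac{e^{-\kappa^2/2}}{s^2+\kappa^2}ds=\frac{25\pi}{48T}\kappa^2e^{-\kappa^2/2}\leq\frac{25\pi}{24eT}\leq\frac5{4T}.
\]
Thus $y(T)\geq3$ and $y(T)^2\geq T^2-\frac52$. Consequently
\[
2\Phi(-y(T))\leq\tfrac23\varphi(y(T))\leq\tfrac13\sqrt{2/\pi}\,e^{5/4}e^{-T^2/2}<e^{-T^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:two}]
Write $F(x)=\nu(-\infty;x]$ and $K_t=tB_1^n+2\sqrt{2t}B_2^n$. Take $(w,R)$ from Lemma \ref{l:path} with $T=\sqrt{2t}$. By symmetry and concavity of $J_L$, for $0<\lambda\leq1$ the pairs
\[
\big(1-\lambda(1-w),\,R\big)\qquad\text{and}\qquad\big(\lambda(1-w(T-\cdot)),\,R(T-\cdot)\big)
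\]
are admissible. Use the first with $\lambda=e^{-x}$ if $x\geq0$, and the second with $\lambda=e^{x+t}$ if $x+t\leq0$. In both cases Lemma \ref{l:flow} gives
\[
\nu^n(A)\geq F(x)\ \Longrightarrow\ \nu^n(A+K_t)\geq F(x+t).
\]
If $x<0<x+t$, we apply this twice and note that $K_{-x}+K_{x+t}\subset tB_1^n+4\sqrt tB_2^n$. This proves sufficiency.

Half-lines in $\R$ with $t\to\infty$ show that $C_1\geq1$ is necessary. For $C_2$ we use the central limit theorem, as in \cite{GRS}. Let $f$ be as in \eqref{e:gap}, with mean $0$ and variance $1$. Put $\rho^2=\int(f')^2d\nu$ and $S_n(y)=n^{-1/2}\sum_{i\leq n}f(y_i)$. Given $s>0$, define $t$ by $F(-t/2)=\frac12\Phi(-s)$. For large $n$ the set $\{S_n\leq-s\}$ contains a Borel set $A$ of measure $F(-t/2)$. By Taylor's formula every $y\in A+C_1tB_1^n+C_2\sqrt tB_2^n$ satisfies
\[
S_n(y)\leq-s+C_2\sqrt t\,|\nabla S_n(y)|_2+\frac t{\sqrt n}\Big(C_1\sup|f'|+\frac12C_2^2\sup|f''|\Big).
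\]
Under $\nu^n$ the law of $S_n$ tends to the standard Gaussian law, and $|\nabla S_n|_2\to\rho$ in probability. The assumed inequality therefore gives
\[
\Phi(s)\leq F(t/2)\leq\Phi(-s+C_2\rho\sqrt t),
\]
that is, $C_2\rho\sqrt t\geq2s$. As $s\to\infty$ we have $t/s^2\to1$, so $C_2\geq2/\rho$. By \eqref{e:gap}, $C_2\geq4$.
\end{proof}

\end{document}
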